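# RESTRICTED-RISK BAYES ESTIMATION OF MANY POISSON MEANS WHEN ALL MINIMAX RULES ARE ALLOWED

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider estimating $p$ Poisson means under the loss $\sum_i(\theta_i-a_i)^2/\theta_i$, with a prior making the means iid. We determine how closely the best of *all* minimax rules approaches the Bayes rule. Apart from an explicit cost forced by zero counts, the least excess Bayes risk is
$$\exp\{-pI-(1+o(1))\sqrt{Vp\log p}\},$$
where $I$ is a minimum Kullback–Leibler divergence and $V$ is a conditional variance of the corresponding log likelihood ratio. The result covers all priors of bounded support and all finite mixtures of gamma priors, and it carries over to the Γ-minimax risk under ε-contaminations. For point priors and for gamma priors of shape $\alpha\ge1$, the constants are obtained from a one-dimensional minimization.

Every rule whose unbiased estimate of risk is bounded by $p$ has an excess that is larger by a factor growing faster than any power of $p$. For gamma priors with $\alpha<1$ the factor is exponential.

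## 1. Introduction

Suppose that the counts $X_1,\dots,X_p$, $p\ge2$, are independent and that $X_i$ is Poisson with mean $\theta_i>0$. The vector $\boldsymbol\theta$ is to be estimated with loss
$$L(\boldsymbol\theta,\mathbf a)=\sum_{i=1}^p\frac{(\theta_i-a_i)^2}{\theta_i}.\tag{1.1}$$
The rule $\mathbf X$ is minimax with constant risk $p$, so a rule is minimax exactly when its risk never exceeds $p$. Put $Z=\sum X_i$. Tsui and Press (1982) showed that all members of
$$\mathcal D=\Big\{\Big(1-\frac{\phi(Z)}{Z+p-1}\Big)\mathbf X:\ 0\le\phi\le2(p-1),\ \phi\text{ nondecreasing}\Big\}\tag{1.2}$$
are minimax. The choice $\phi\equiv p-1$ gives the rule $\delta_{CZ}$ of Clevenson and Zidek (1975).

DasGupta and Bose (1987) selected from $\mathcal D$ by minimizing the Bayes risk, treating conjugate and point priors among others. For iid exponential priors they tabulated the relative savings loss (RSL) of the selected rule, and their values fall very quickly with $p$. This suggests a question. How fast can the loss fall if every minimax rule is allowed, and which feature of the prior sets the rate?

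The restricted-risk Bayes problem is due to Hodges and Lehmann (1952); see also Efron and Morris (1971) and Bickel (1983). Its exact solution is rarely available. One may compute it numerically, as Marazzi (1985) and Koenker and Gu (2026) do in normal models. One may also impose the bound on the unbiased estimate of risk instead of the risk, as in Berger (1982). Tan (2015) gives minimax rules for normal means that retain nearly all the Bayes savings under a normal prior. More recent families of minimax Poisson rules appear in Stoltenberg and Hjort (2019) and Hamura and Kubokawa (2020). We know of no earlier work that finds the exponential rate for a given prior over all minimax rules.

Let the $\theta_i$ be iid with law $G$, and call this prior $\pi$. A rule of bounded risk must estimate $\theta_i$ by $0$ when $X_i=0$. Let $d$ be the one-dimensional Bayes rule for $G$, changed if necessary so that $d(0)=0$, and let $r_G$ be its Bayes risk. We study
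$$\Delta_p=\inf\{r(\pi,\delta):\delta\text{ minimax}\}-p\,r_G.\tag{1.3}$$
Write $m_H$ for the marginal law of one count under a prior $H$. Among the priors under which $d$ does no better than $X$, let $H^*$ be the one whose marginal is closest to $m_G$ in Kullback–Leibler divergence. Let $I$ be that divergence, and put
$$V=\int\operatorname{Var}_\theta\Big(\log\frac{m_{H^*}(X)}{m_G(X)}\Big)\,dH^*(\theta).$$
Under two regularity conditions on $G$, we prove that
$$\log\Delta_p=-pI-(1+o(1))\sqrt{Vp\log p}\qquad(p\to\infty).\tag{1.4}$$

The proof borrows from hypothesis testing. Minimum divergence exponents go back to Hoeffding (1965), and our optimality inequality for $H^*$ is of the kind studied by Csiszár (1975). Conditional variances such as $V$ govern second-order terms in channel coding; see Strassen (1962) and Polyanskiy, Poor and Verdú (2010). The work here is to show that the exact constraint $R(\boldsymbol\theta,\delta)\le p$ amounts to a testing problem in which the required power is $p^{-1/2+o(1)}$.

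Section 2 proves (1.4) and its Γ-minimax version. Section 3 finds $H^*$ for point priors and for gamma priors with $\alpha\ge1$. Section 4 compares the optimum with $\mathcal D$, and with all rules whose unbiased estimate of risk is at most $p$. Unbiased estimates of risk are known to miss some improvements (see Brown (1988)); here the shortfall can be quantified.

## 2. The restricted-risk Bayes and Γ-minimax risks

Write $P_\theta(x)=e^{-\theta}\theta^x/x!$ for $\theta\ge0$, $m_H(x)=\int P_\theta(x)\,dH(\theta)$, and $m=m_G$. The symbols $P_m$ and $E_m$ refer to iid counts with law $m$. Put $z=\sum x_i$ and $\Lambda=\sum\theta_i$. Positive constants $c,C$ may change from line to line, but never depend on $p$ or $\boldsymbol\theta$.

We use two facts about Poisson mixtures. First, a finite signed measure $H$ on $[0,\infty)$ is determined by $m_H$, because the numbers $(-1)^xm_H(x)$ are the Taylor coefficients at $1$ of its Laplace transform. By the Hahn–Banach theorem, the functions $\theta\mapsto P_\theta(x)$ therefore span a dense subspace of $C_0[0,\infty)$.

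Second, let $H$ be a probability not concentrated at $0$, with posterior mean $\mu_H(x)=(x+1)m_H(x+1)/m_H(x)$. Then, with constants depending on $H$,
$$-\log m_H(x)\le C(x+2)^2,\qquad c\le\mu_H(x)\le C(x+2)^2.\tag{2.1}$$
Indeed, $\mu_H$ is positive and, by the Cauchy–Schwarz inequality, nondecreasing. Hence $m_H(x)\ge m_H(0)\mu_H(0)^x/x!$. Also $e^{\theta/2}P_\theta(x)\le2^x$, so Jensen's inequality gives $e^{\mu_H(x)/2}\le2^x/m_H(x)$.

For a prior $G$ on $(0,\infty)$, define
$$h(x)=\frac{m(x+1)}{m(x)},\qquad d(0)=0,\qquad d(x+1)=(x+1)h(x),$$
$$D(x)=(x+1)h(x)^2-2d(x)+x-1,\qquad\rho(\theta)=E_\theta D(X).\tag{2.2}$$
As Lemma 1 shows, $1+\rho$ is the risk function of $d$. For a probability $H$ on $[0,\infty)$ with finite mean, put
$$\bar\rho(H)=\int\rho\,dH,\qquad K(H)=\mathrm{KL}(m_H\|m)=\sum_xm_H(x)\log\frac{m_H(x)}{m(x)}.$$
Finally, let $M(t)=\sum_xm(x)e^{tD(x)}$. We call $G$ *regular* if

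**(A)** $h(x)$ tends to a limit $\beta<1$ as $x\to\infty$;

**(B)** there are $t_1>0$ and $H_1$ with $M(t_1)<\infty$ and $K(H_1)<t_1\bar\rho(H_1)$.

Under (A), $h$ is bounded, $m$ has an exponential moment, and $D(x)/x\to(1-\beta)^2$. Thus
$$cx-C\le D(x)\le C(x+1),\qquad c\theta-C\le\rho(\theta)\le C(\theta+1).\tag{2.3}$$
A shift of the summation index also gives
$$\bar\rho(G)=-\sum_xm(x)(x+1)(1-h(x))^2<0.\tag{2.4}$$

It is convenient to describe a rule by a function $\mathbf g:\mathbb Z_+^p\to\mathbb R^p$, through
$$\delta_i(\mathbf x)=0\ \text{ if }x_i=0,\qquad\delta_i(\mathbf x+\mathbf e_i)=(x_i+1)g_i(\mathbf x),\tag{2.5}$$
where $\mathbf e_i$ is the $i$th unit vector. Such shifts are standard for this loss; compare Johnstone (1984). The rule $\delta_G=(d(X_i))_i$ corresponds to $\mathbf h(\mathbf x)=(h(x_i))_i$. The rule $\delta_{CZ}$ corresponds to $g_i^0(\mathbf x)=(z+1)/(z+p)$. Put
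$$\|\mathbf v\|_{\mathbf x}^2=\sum_i(x_i+1)v_i^2,\qquad y_i=\frac{\theta_i}{X_i+1},\qquad\mathcal E(\delta)=r(\pi,\delta)-pr_G.$$

**Lemma 1.** Assume (A). Every rule of bounded risk has the form (2.5). For every rule of that form,
$$R(\boldsymbol\theta,\delta)=E_{\boldsymbol\theta}\|\mathbf g-\mathbf y\|_{\mathbf X}^2+\sum_i\theta_ie^{-\theta_i},\qquad\mathcal E(\delta)=E_m\|\mathbf g-\mathbf h\|_{\mathbf X}^2.\tag{2.6}$$
Using (2.6) to define the risk on $[0,\infty)^p$ does not change its supremum. Moreover,
$$R(\boldsymbol\theta,\delta_G)=p+\sum_i\rho(\theta_i),\qquad R(\boldsymbol\theta,\delta_{CZ})\le p-\frac{(p-1)^2}{\Lambda+p}.\tag{2.7}$$

**Proof:** If $x_i=0$ and $\delta_i(\mathbf x)\ne0$, the risk tends to infinity as $\theta_i\to0$. The first formula in (2.6) follows from $P_\theta(x+1)/\theta=P_\theta(x)/(x+1)$. The second follows because $h(X_i)$ is the posterior mean of $y_i$. The risk in (2.6) is a sum of nonnegative continuous functions on $[0,\infty)^p$. It is therefore lower semicontinuous, which gives the statement about the supremum.

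Expand the square and use $\theta_iE\psi(\mathbf X)=EX_i\psi(\mathbf X-\mathbf e_i)$. A finite risk is then the expectation of
$$U_\delta(\mathbf x)=\sum_i\big[(x_i+1)g_i(\mathbf x)^2-2x_ig_i(\mathbf x-\mathbf e_i)+x_i\big].\tag{2.8}$$
For $\delta_G$ this is $p+\sum D(x_i)$. For $\delta_{CZ}$ it is
$$p+(p-1)^2\Big(\frac1{z+p}-\frac2{z+p-1}\Big)\le p-\frac{(p-1)^2}{z+p}.$$
Jensen's inequality completes the proof. ∎

**Lemma 2.** $G$ is regular if $\mu_G(x)=o(x)$, and in particular if $G$ has bounded support. Every finite mixture of gamma distributions is regular.

**Proof:** In the first case $\beta=0$, so $M(t)<\infty$ for all $t>0$. Let $H_1$ be a point mass at any $\theta$ with $\rho(\theta)>0$. By (2.1), $K(H_1)<\infty$, so (B) holds for large $t_1$.

A gamma prior with shape $\alpha$ and rate $\lambda$ has $h(x)=(x+\alpha)/((1+\lambda)(x+1))$. For a finite mixture, let $\beta$ be the largest of the numbers $1/(1+\lambda)$. Components with smaller values have geometrically small posterior weights. Hence $h(x)=\beta+O(1/x)$ and $D(x)=(1-\beta)^2x+O(1)$. It follows that $M(t)<\infty$ for $0<t<\bar t$, where $\bar t=-(\log\beta)/(1-\beta)^2$.

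We also have $m(x)\ge c\beta^x(x+1)^{\alpha_0-1}$ for some $0<\alpha_0\le1$. Let $H_1$ be exponential with mean $n$. Its marginal is geometric with mean $n$ and entropy at least $\log(n+1)$. Therefore
$$K(H_1)-\bar t\,\bar\rho(H_1)\le-\alpha_0\log(n+1)+C.$$
Take $n$ large and then $t_1$ slightly below $\bar t$. ∎

From now on $G$ is regular. We next construct the constants in (1.4).

**Lemma 3.** The infimum $I=\inf\{K(H):\bar\rho(H)\ge0\}$ is positive and is attained at a unique $H^*$, for which $\bar\rho(H^*)=0$. Put $m^*=m_{H^*}$ and $\ell=\log(m^*/m)$. Then:

(a) $|\ell(x)|\le C(x+1)^2$ and $\operatorname{Var}_\theta\ell(X)\le C\theta\log^2(\theta+3)$.

(b) For some $t>0$,
$$E_\theta\ell(X)\ge I+t\rho(\theta)\quad\text{for all }\theta\ge0,\tag{2.9}$$
with equality on the support of $H^*$.

(c) $H^*$ has an exponential moment, and $V=\int\operatorname{Var}_\theta\ell(X)\,dH^*$ lies in $(0,\infty)$.

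**Proof:** For $0\le t\le t_1$, let $q_t=me^{tD}/M(t)$ and
$$J_t(H)=K(H)-t\bar\rho(H)=\mathrm{KL}(m_H\|q_t)-\log M(t).\tag{2.10}$$
For $t<t_1$ write $J_t=J_{t_1}+(t_1-t)\bar\rho$. Both summands are bounded below and weakly lower semicontinuous. By (2.3), a bound on $J_t(H)$ bounds the mean of $H$, so minimizing sequences are tight. Thus $J_t$ has a minimizer $H^{(t)}$. It is unique, because the divergence is strictly convex in $m_H$ and $m_H$ determines $H$.

Suppose $s\to t$ in $[0,t_1)$. The means of $H^{(s)}$ stay bounded, so
$$J_t(H^{(s)})=J_s(H^{(s)})+o(1)\le J_t(H^{(t)})+o(1).$$
Hence $H^{(s)}\to H^{(t)}$ weakly and $J_t(H^{(s)})\to J_t(H^{(t)})$. Since both summands of $J_t$ are lower semicontinuous, each of them converges. So $\bar\rho(H^{(t)})$ is continuous in $t$.

At $t=0$ the minimizer is $G$, and $\bar\rho(G)<0$ by (2.4). For $t$ near $t_1$, condition (B) gives $J_t(H^{(t)})<0$, which forces $\bar\rho(H^{(t)})>0$. Choose $t\in(0,t_1)$ with $\bar\rho(H^{(t)})=0$, and set $H^*=H^{(t)}$. If $\bar\rho(H)\ge0$, then
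$$K(H)\ge J_t(H)\ge J_t(H^*)=K(H^*),$$
with equality only for $H=H^*$. Also $I>0$, since $H^*\ne G$.

The prior $H^*$ is not concentrated at $0$. If it were, replacing it by $(1-s)H^*+sG$ would change $J_t$ by $(1-m(0))s\log s+O(s)$, which is negative for small $s$. So (2.1) applies and gives
$$|\ell(x+1)-\ell(x)|=\big|\log\big(\mu_{H^*}(x)/\mu_G(x)\big)\big|\le C\log(x+3).$$
Part (a) follows from this, the concavity of $\log^2(x+3)$, and the Poisson Poincaré inequality $\operatorname{Var}_\theta\psi(X)\le\theta E_\theta(\psi(X+1)-\psi(X))^2$ (see Klaassen (1985)).

For (b), mix $H^*$ with weight $s$ on the point $\theta$. The summands of $K$ are convex in $s$ and absolutely summable at $s=0$ and $s=1$. By monotone convergence we may differentiate termwise at $s=0+$. The derivative of $J_t$ is $E_\theta\ell-I-t\rho(\theta)$, and it must be nonnegative. This function of $\theta$ is continuous and has $H^*$-integral zero, so it vanishes on the support of $H^*$.

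For (c), the bound $me^{t_1D}\le M(t_1)$ and (2.3) give $\log m(x)+tD(x)\le C-cx$. By (b), $E_\theta\log m^*(X)\le C-c\theta$ on the support of $H^*$. On the other hand,
$$m^*(x)\ge e^{-1}H^*[\theta,\theta+1]\,P_\theta(x).$$
The entropy of $P_\theta$ is at most that of the geometric law with mean $\theta$, hence at most $1+\log(1+\theta)$. Thus $H^*[\theta,\theta+1]\le Ce^{-c\theta}$ on the support. Applying this to the least support point in each interval $[n,n+1]$ gives an exponential moment, and then $V<\infty$ by (a). Finally, $V>0$ because $\ell$ is not constant and $H^*$ is not concentrated at $0$. ∎

Put $b_p=\sqrt{Vp\log p}$. The lower bound holds even if minimaxity is somewhat relaxed.

**Lemma 4.** Fix $0<\tau<1$. For all large $p$, every rule with $\sup R(\boldsymbol\theta,\delta)\le p+\sqrt p$ satisfies
$$\mathcal E(\delta)\ge\tfrac1{18}\exp\{-pI-(1+\tau)b_p\}.$$

**Proof:** Let $s^2=\int\rho^2dH^*$, and choose $\theta^+>0$ with $\rho(\theta^+)\ge3+2s$. Put $n=\lceil\sqrt p\rceil$. Let $\nu$ be the prior under which $\theta_1=\dots=\theta_n=\theta^+$ and the other coordinates are iid $H^*$. The log likelihood ratio of the marginal law of $\mathbf X$ under $\nu$ to that under $\pi$ is
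$$S^+=\sum_{i\le n}\log\frac{P_{\theta^+}(X_i)}{m(X_i)}+\sum_{i>n}\ell(X_i).$$

Let $B$ consist of the $\boldsymbol\theta$ in the support of $\nu$ for which
$$\Big|\sum_{i>n}\rho(\theta_i)\Big|\le2s\sqrt p,\qquad\operatorname{Var}_{\boldsymbol\theta}S^+\le(1+\tau)Vp,\qquad\max_i\theta_i\le\log^2p.$$
The first condition has $\nu$-probability at least $3/4$, by Chebyshev's inequality. The other two have probability tending to one, by the law of large numbers and Lemma 3(c). So $\nu(B)\ge1/2$ for large $p$. For $\boldsymbol\theta\in B$, (2.7) and the equality case of (2.9) give
$$R(\boldsymbol\theta,\delta_G)\ge p+3\sqrt p,\qquad E_{\boldsymbol\theta}S^+\le pI+C\sqrt p.\tag{2.11}$$

Let $A=\{S^+\le pI+(1+\tau)b_p\}$. The estimates below are uniform over $B$. The $i$th summand of $S^+$ is at most $C(X_i+1)^2$ in absolute value. With $k=\lceil\log^3p\rceil$ we have
$$E_{\boldsymbol\theta}[e^{X_i};X_i>k]\le\exp\{-k+e^2\log^2p\}.$$
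Replacing each $X_i$ by $\min(X_i,k)$ therefore alters $S^+$ with probability $o(1/p)$, and changes its mean and variance by $o(1)$. The truncated summands are $O(\log^6p)$. Bernstein's inequality now gives
$$P_{\boldsymbol\theta}(A^c)\le\exp\Big\{-(1+o(1))\frac{(1+\tau)^2b_p^2}{2(1+\tau)Vp}\Big\}+o(1/p)=p^{-(1+\tau)/2+o(1)}.$$

We have $\|\mathbf h-\mathbf y\|_{\mathbf X}^2\le C(Z+p\log^4p)$ and $E[Z;A^c]\le\Lambda P(A^c)+\sqrt{\Lambda P(A^c)}$. Hence
$$E_{\boldsymbol\theta}\big[\|\mathbf h-\mathbf y\|_{\mathbf X}^2;A^c\big]=o(\sqrt p).\tag{2.12}$$

Put $N(\mathbf g)^2=E_{\boldsymbol\theta}[\|\mathbf g-\mathbf y\|_{\mathbf X}^2;A]+\sum\theta_ie^{-\theta_i}$. By (2.11) and (2.12), $N(\mathbf h)^2\ge p+2\sqrt p$ for large $p$. The function $\mathbf g$ belonging to $\delta$ has $N(\mathbf g)^2\le p+\sqrt p$. By the triangle inequality, for large $p$,
$$E_{\boldsymbol\theta}\big[\|\mathbf g-\mathbf h\|_{\mathbf X}^2;A\big]\ge\big(N(\mathbf h)-N(\mathbf g)\big)^2\ge\tfrac19.$$
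Integrating with respect to $\nu$ gives $E_m[e^{S^+}\|\mathbf g-\mathbf h\|_{\mathbf X}^2;A]\ge1/18$. The definition of $A$ and (2.6) finish the proof. ∎

We now construct a minimax rule that nearly attains this bound. It follows $\delta_G$ unless one of three tests rejects, and then it follows $\delta_{CZ}$.

Fix $0<\tau<1$ and put $\kappa=\tau V/5$. Choose a continuous function $v$ of compact support in $[0,\infty)$ with
$$0\le v(\theta)\le\operatorname{Var}_\theta\ell(X),\qquad\int v\,dH^*\ge V-\kappa.$$
By the density noted at the start of this section, there is a finitely supported function $w$ on $\mathbb Z_+$ with $|E_\theta w(X)-v(\theta)|\le\kappa$ for all $\theta\ge0$. Its mean under $m^*$ is at least $V-2\kappa$. By Hoeffding's inequality there is $\eta>0$ such that, for all $p$,
$$P_{m^*}\Big(\sum w(X_i)\le(V-3\kappa)p\Big)\le e^{-2\eta p}.\tag{2.13}$$
Since $m$ has an exponential moment, there is also $Q\ge1$ such that, for all $p$,
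$$E_m[Z+p;\,Z>Qp]\le e^{-p(I+1)}.\tag{2.14}$$

With $S=\sum\ell(x_i)$, let $F$ be the union of
$$F_1=\{S>pI+(1-\tau)b_p\},$$
$$F_2=\Big\{S>p(I-\eta),\ \sum w(x_i)\le(V-3\kappa)p\Big\},\qquad F_3=\{z>Qp\}.$$
Define $\delta^\tau$ through (2.5) by
$$\mathbf g(\mathbf x)=\mathbf h(\mathbf x)\ \text{ for }\mathbf x\notin F,\qquad\mathbf g(\mathbf x)=\mathbf g^0(\mathbf x)\ \text{ for }\mathbf x\in F.\tag{2.15}$$

The two choices are compared through
$$W=\|\mathbf h-\mathbf y\|_{\mathbf X}^2-\|\mathbf g^0-\mathbf y\|_{\mathbf X}^2=\sum_i\big[(X_i+1)h(X_i)^2-2\theta_ih(X_i)\big]-\frac{(Z+1)(Z+1-2\Lambda)}{Z+p}.$$
By (2.6),
$$R(\boldsymbol\theta,\delta^\tau)=R(\boldsymbol\theta,\delta_{CZ})+E_{\boldsymbol\theta}[W;F^c]=R(\boldsymbol\theta,\delta_G)-E_{\boldsymbol\theta}[W;F].\tag{2.16}$$

**Lemma 5.** For each $\gamma>0$, $E_{\boldsymbol\theta}(|W-E_{\boldsymbol\theta}W|-\gamma p)_+=O(1/p)$, uniformly over $\Lambda\le2Qp$.

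**Proof:** Write $W=\sum Y_i+\Psi(Z)$, where
$$Y_i=(X_i+1)(h(X_i)^2-\beta^2)-2\theta_i(h(X_i)-\beta),$$
$$\Psi(z)=\beta^2(z+p)-2\beta\Lambda-\frac{(z+1)(z+1-2\Lambda)}{z+p}.$$
Here $|\Psi'|\le2+4Q$ on $[0,\infty)$. Choose $\zeta\in(0,1)$ with $2\zeta(1+4Q)\le\gamma/2$. By (A) there is a fixed $k$ such that $|Y_i|\le\zeta(X_i+1+\theta_i)$ whenever $X_i>k$.

Let $W'=\sum Y_i1\{X_i\le k\}+\Psi(Z)$. Then $|W-W'|\le\zeta(Z+p+\Lambda)$, and so
$$|W-EW|\le\Xi+\gamma p/2,\qquad\Xi=|W'-EW'|+|Z-\Lambda|.$$
The independent variables $Y_i1\{X_i\le k\}$ have uniformly bounded fourth moments, because $\theta^4P_\theta(X\le k)$ is bounded. Also $E(Z-\Lambda)^4\le Cp^2$. Hence $E\Xi^4\le Cp^2$, and
$$E(\Xi-\gamma p/2)_+\le E\Xi^4/(\gamma p/2)^3=O(1/p).\qquad∎$$

**Lemma 6.** For all large $p$, the rule $\delta^\tau$ is minimax and
$$\mathcal E(\delta^\tau)\le Cp\exp\{-pI-(1-\tau)b_p\}.$$

**Proof:** The likelihood ratio of $P_{m^*}$ to $P_m$ is $e^S$. Hence $P_m(F_1)\le e^{-pI-(1-\tau)b_p}$, and (2.13) gives $P_m(F_2)\le e^{-p(I+\eta)}$. Since $\mathcal E(\delta^\tau)\le CE_m[Z+p;F]$, the bound on the excess follows from (2.14).

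To prove minimaxity, suppose first that $\Lambda>2Qp$. On $F^c$ we have $Z\le\Lambda/2$ and $|W|\le C\Lambda$. By (2.7), (2.16) and the Poisson lower tail bound,
$$R(\boldsymbol\theta,\delta^\tau)-p\le-\frac{(p-1)^2}{\Lambda+p}+C\Lambda e^{-\Lambda/8}.$$
For large $p$ this is negative for all $\Lambda>2Qp$.

Now let $\Lambda\le2Qp$. All estimates below are uniform in $\boldsymbol\theta$. Put $u=\sum\rho(\theta_i)$, so that $u\le Cp$, and put $\gamma=1/(8(2Q+1))$. By (2.7), $E_{\boldsymbol\theta}W\ge u+2\gamma p$. Lemma 5 then gives
$$E_{\boldsymbol\theta}[W;F]\ge(u+\gamma p)P_{\boldsymbol\theta}(F)-O(1/p).$$
Substituting in (2.16),
$$R(\boldsymbol\theta,\delta^\tau)-p\le uP_{\boldsymbol\theta}(F^c)-\gamma pP_{\boldsymbol\theta}(F)+O(1/p).\tag{2.17}$$
From Lemma 3 we also have
$$E_{\boldsymbol\theta}S\ge pI+tu,\qquad\operatorname{Var}_{\boldsymbol\theta}S\le Cp\log^2p.\tag{2.18}$$
We show in four cases that the right side of (2.17) is negative for large $p$.

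*Case 1: $u\le-1$.* The right side is at most $-\min(1,\gamma p)+O(1/p)$.

*Case 2: $u\ge p^{1/2+\tau/4}$.* By (2.18) and Chebyshev's inequality, $P_{\boldsymbol\theta}(F_1)\to1$. Since $u\le Cp$, the right side is at most $-\gamma p+o(p)$.

*Case 3: $u>-1$ and $\sum v(\theta_i)<(1-\tau)Vp$.* Here $E_{\boldsymbol\theta}\sum w(X_i)<(V-4\kappa)p$ and $E_{\boldsymbol\theta}S\ge pI-t$. Chebyshev's inequality gives $P_{\boldsymbol\theta}(F_2)\to1$, and we conclude as in Case 2.

*Case 4: $-1<u<p^{1/2+\tau/4}$ and $\sum v(\theta_i)\ge(1-\tau)Vp$.* Split $S=S'+S''$, where $S'$ contains the terms for which $\theta_i$ lies in the support of $v$. These terms have uniformly bounded third absolute moments, and $\operatorname{Var}S'\ge(1-\tau)Vp$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives
$$P_{\boldsymbol\theta}\big(S'-ES'>(1-\tau)b_p+\sqrt p+t\big)\ge1-\Phi\big(\sqrt{(1-\tau)\log p}+C\big)-\frac C{\sqrt p}.$$
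The right side is $p^{-(1-\tau)/2+o(1)}$. Cantelli's inequality and (2.18) give
$$P_{\boldsymbol\theta}(S''-ES''\ge-\sqrt p)\ge\frac p{p+\operatorname{Var}S''}\ge\frac c{\log^2p}.$$
The two events are independent, and together they imply $F_1$. So $P_{\boldsymbol\theta}(F)\ge p^{-1/2+\tau/3}$ for large $p$. The right side of (2.17) is then at most
$$p^{1/2+\tau/4}-\gamma p^{1/2+\tau/3}+O(1/p),$$
which is eventually negative. ∎

Since $\tau$ is arbitrary, Lemmas 4 and 6 prove the main result.

**Theorem 1.** Let the $\theta_i$ be iid with a regular law $G$, and let $I$ and $V$ be as in Lemma 3. As $p\to\infty$,
$$\inf_{\delta\text{ minimax}}r(\pi,\delta)=pr_G+\exp\{-pI-(1+o(1))\sqrt{Vp\log p}\}.$$

**Remark.** Inequality (2.17) explains the second term in the exponent. At the critical parameters, the risk of $\delta_G$ exceeds $p$ by about $\sqrt p$, while a switch to $\delta_{CZ}$ saves an amount of order $p$. It is enough to switch with probability about $p^{-1/2}$. The threshold can therefore be placed $\sqrt{\log p}$ standard deviations above the mean of $S$. The variance involved is conditional on $\boldsymbol\theta$, because the risk bound is imposed at each $\boldsymbol\theta$.

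**Theorem 2.** Fix $0<\varepsilon<1$, and let $\Gamma$ consist of the priors $(1-\varepsilon)\pi+\varepsilon\pi'$, with $\pi'$ arbitrary. Under the assumptions of Theorem 1, the Γ-minimax risk over all rules is
$$(1-\varepsilon)pr_G+\varepsilon p+\exp\{-pI-(1+o(1))\sqrt{Vp\log p}\}.$$

**Proof:** Only rules of bounded risk matter. For such a rule, the maximal Bayes risk over $\Gamma$ exceeds $(1-\varepsilon)pr_G+\varepsilon p$ by
$$(1-\varepsilon)\mathcal E(\delta)+\varepsilon\big(\sup R(\boldsymbol\theta,\delta)-p\big).$$
Both terms are nonnegative. Either the second exceeds $\varepsilon\sqrt p$, or Lemma 4 applies to the first. Lemma 6 supplies the matching upper bound. ∎

## 3. Gamma priors and point priors

The definition of $I$ involves a minimization over Poisson mixtures. We compare it with a simpler quantity. By (2.4), $M'(0)<0$. By (B) and (2.10), $M(t_1)>1=M(0)$. Hence the strictly convex function $M$ has its minimum at a point $t_0\in(0,t_1)$. Put
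$$I_0=-\log M(t_0),\qquad q(x)=m(x)e^{I_0+t_0D(x)}.\tag{3.1}$$
The law $q$ has an exponential moment, and $\sum q(x)D(x)=0$.

**Lemma 7.** We have $I=I_0+\mathrm{KL}(m^*\|q)$. In particular $I\ge I_0$, with equality if and only if $q$ is a Poisson mixture. In that case $m^*=q$.

**Proof:** Since $\bar\rho(H^*)=0$, the identity is (2.10) with $t=t_0$ and $H=H^*$. If $I=I_0$, it gives $q=m^*$. Conversely, if $q=m_H$, then $\bar\rho(H)=0$ and $K(H)=I_0$, so $I\le I_0$. ∎

For gamma and point priors, $d(x)=\beta x+a$ for $x\ge1$. The gamma prior with shape $\alpha$ and rate $\lambda$ has $\beta=1/(1+\lambda)$ and $a=\beta(\alpha-1)$. The point mass at $a>0$ has $\beta=0$. In both cases (2.2) becomes
$$D(x)=(1-\beta)^2x-(1-\beta)(1+\beta+2a)+\frac{a^2}{x+1}+2a\,1\{x=0\}.\tag{3.2}$$

**Theorem 3.** For every point prior, and for every gamma prior with $\alpha\ge1$,
$$I=I_0,\qquad V=t_0^2\int\operatorname{Var}_\theta D(X)\,dH^*(\theta),$$
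where $H^*$ is given explicitly in the proof. For every gamma prior with $\alpha<1$, we have $I>I_0$.

**Proof:** Put $s=e^{t_0(1-\beta)^2}$ and $k=t_0a^2$. Let $Y$ be the product of a Poisson$(k)$ number of independent uniform variables on $(0,1)$. Then $Y>0$ and $e^kEY^x=e^{k/(x+1)}$.

Take $\theta\sim G$ independent of $Y$, and define a positive measure on $(0,\infty)$ by
$$\omega(A)=e^kE\big[e^{s\theta Y-\theta};\ s\theta Y\in A\big].$$
Then $m_\omega(x)=m(x)s^xe^{k/(x+1)}$. By (3.2), $q(x)$ is proportional to $m_\omega(x)\exp(2t_0a\,1\{x=0\})$. Summing over $x$ shows that $\omega$ is finite.

Thus $q$ is proportional to the marginal of the finite signed measure obtained by adding to $\omega$ an atom at $0$ of size
$$m(0)e^k(e^{2t_0a}-1).$$
If $a\ge0$, this measure is positive. By Lemma 7 its normalization is $H^*$, and $\ell=I_0+t_0D$. If $a<0$, the atom is negative. Since signed measures are determined by their marginals, $q$ is then not a Poisson mixture, and Lemma 7 gives $I>I_0$. ∎

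**Example 1.** Let $G$ be exponential with rate $\lambda$. Then $a=0$ and $q$ is geometric. The equation $\sum qD=0$ shows that its mean is $1+2/\lambda$. So $H^*$ is exponential with this mean, and $\ell(x)=x\log(1+\lambda/2)-\log2$. Therefore
$$I=\Big(1+\frac2\lambda\Big)\log\Big(1+\frac\lambda2\Big)-\log2,\qquad V=\Big(1+\frac2\lambda\Big)\log^2\Big(1+\frac\lambda2\Big).\tag{3.3}$$
For $\lambda=2$, for instance, Theorem 1 reads
$$\Delta_p=2^{-p-(1+o(1))\sqrt{2p\log p}}.$$

**Example 2.** For the point prior at $a$ we have $r_G=ae^{-a}$. The infimum of the risk at $(a,\dots,a)$ over all minimax rules is therefore
$$pae^{-a}+\exp\{-pI-(1+o(1))\sqrt{Vp\log p}\},$$
where
$$e^{-I}=\min_{t>0}\sum_{x\ge0}P_a(x)\exp\Big\{t\Big(x-1+\frac{a^2}{x+1}-2a\,1\{x\ge1\}\Big)\Big\}.$$

## 4. Relative savings losses and comparison with earlier rules

The unrestricted Bayes rule can differ from $d$ only at $x=0$. Minimizing the posterior loss there shows that its Bayes risk is $r_G-k_G$, where
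$$k_G=m(0)^2\Big/\int\theta^{-1}e^{-\theta}\,dG(\theta).$$
This vanishes when the integral diverges, as it does for gamma priors with $\alpha\le1$. The RSL of Efron and Morris (1971) is the fraction of the Bayes savings over $\mathbf X$ that a rule gives up. Here
$$\mathrm{RSL}(\delta)=\frac{k_G+\mathcal E(\delta)/p}{1-r_G+k_G}.\tag{4.1}$$
Theorem 1 thus gives both the limit of the least possible RSL and the rate of approach to it.

Let $\mathcal U$ be the class of minimax rules whose unbiased estimate of risk (2.8) is at most $p$ at every $\mathbf x$. It contains $\mathcal D$. Indeed, for a rule in (1.2),
$$U_\delta-p=-2\phi(z+1)+\frac{\phi(z+1)^2}{z+p}+\frac{2z\phi(z)}{z+p-1}\le0.$$

**Theorem 4.** Let $G$ be regular. For all large $p$, every $\delta\in\mathcal U$ satisfies
$$\mathcal E(\delta)\ge c\,p^{-3/2}e^{-pI_0}.\tag{4.2}$$
Consequently,
$$\frac{\inf_{\delta\in\mathcal U}\mathcal E(\delta)}{\Delta_p}\ge\exp\{p(I-I_0)+(1-o(1))\sqrt{Vp\log p}\}.$$
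This ratio always grows faster than any power of $p$. For gamma priors with $\alpha<1$ it grows exponentially.

**Proof:** Put $T=\sum D(x_i)$ and $\boldsymbol\xi=\mathbf g-\mathbf h$. Since $U_{\delta_G}=p+T$ and $U_\delta\le p$, formula (2.8) gives
$$T\le-2\sum_i(x_i+1)h(x_i)\xi_i(\mathbf x)+2\sum_{i:x_i\ge1}x_i\xi_i(\mathbf x-\mathbf e_i).$$
By the Cauchy–Schwarz inequality and the boundedness of $h$,
$$\frac{T_+^2}{z+p}\le C\Big\{\|\boldsymbol\xi(\mathbf x)\|_{\mathbf x}^2+\sum_{i:x_i\ge1}\frac{x_i\,\xi_i(\mathbf x-\mathbf e_i)^2}{h(x_i-1)}\Big\}.$$
Because $m(x)/h(x-1)=m(x-1)$, each of the two terms in braces has $E_m$-expectation $\mathcal E(\delta)$. Changing measure by (3.1), we obtain
$$\mathcal E(\delta)\ge cE_m\frac{T_+^2}{Z+p}=ce^{-pI_0}E_q\frac{T_+^2e^{-t_0T}}{Z+p}.$$

Under $q$, $T$ is a sum of iid nondegenerate variables with mean zero and finite third moment. By the Berry–Esseen theorem, there is a fixed $C_1$ with $P_q(1\le T\le C_1)\ge cp^{-1/2}$ for large $p$. On this event $Z\le Cp$, by (2.3). This proves (4.2). The remaining statements follow from Theorem 1, Lemma 7 and Theorem 3. ∎

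We finish with the class $\mathcal D$ itself.

**Theorem 5.** Let $G$ be regular.

(a) If $G$ is not exponential, then $\inf_{\delta\in\mathcal D}\mathcal E(\delta)\ge cp$ for large $p$.

(b) If $G$ is exponential, then $\inf_{\delta\in\mathcal D}\mathcal E(\delta)$ is of exact order $p^{-3/2}e^{-pI}$, with $I$ as in (3.3).

**Proof:** (a) If $h$ is constant, then $m$ is geometric and $G$ is exponential. So we may choose $j,k$ with $h(j)\ne h(k)$. Let $N_j$ and $N_k$ be the numbers of coordinates of $\mathbf X$ equal to $j$ and to $k$. For a rule in $\mathcal D$, the values $g_1(\mathbf x),\dots,g_p(\mathbf x)$ coincide. By (2.6),
$$\mathcal E(\delta)\ge\tfrac12\big(h(j)-h(k)\big)^2E_m\min(N_j,N_k).$$
The last expectation is asymptotic to $p\min(m(j),m(k))$.

(b) The lower bound is (4.2), since $I=I_0$. For the upper bound, take the rule of DasGupta and Bose (1987, Theorem 3). It has $\phi(z)=\min\{(1-\beta)(z+p-1),\,2(p-1)\}$, so
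$$g_i(\mathbf x)=\max\Big\{\beta,\ 1-\frac{2(p-1)}{z+p}\Big\}.$$
By (3.2), $T=(1-\beta)\{(1-\beta)(Z+p)-2p\}$. Hence
$$\mathcal E(\delta)=E_m\frac{\big(2+T/(1-\beta)\big)_+^2}{Z+p}\le\frac{e^{-pI}}p\,E_q\Big[\Big(2+\frac T{1-\beta}\Big)_+^2e^{-t_0T}\Big].$$
By the Berry–Esseen theorem, $T$ falls in any unit interval with $q$-probability at most $Cp^{-1/2}$. Summing over unit intervals shows that the last expectation is $O(p^{-1/2})$. ∎

For each fixed $\lambda>0$, the RSL tabulated by DasGupta and Bose is therefore of order $p^{-5/2}e^{-pI}$. As $\lambda\to0$, the base $e^{-I}$ tends to $2/e$, which is also the base for the Poisson tail expression in their Theorem 9. No minimax rule improves on the exponent $I$. Their RSL can nevertheless be divided by
$$\exp\{(1+o(1))\sqrt{Vp\log p}\},$$
and by no more. These statements are asymptotic, and we make no claim that the rule (2.15) is minimax in the small dimensions of their table.
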